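\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Structurally damped strings with the same boundary response and different compliance functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The compliance function of a free mechanical system is the constant term in the low frequency expansion of its transfer function. For a string of known density whose damping is known to be proportional, it is determined by the step response at the actuator. It is shown that this fails for general structural (Kelvin--Voigt) damping. Strings with a measurable tension and a damping coefficient in $H^2$, both bounded and bounded away from zero, are considered. Unless the ratio of damping to tension has one specific parabolic profile at the free end, such a string shares its response outside an arbitrarily short end piece with infinitely many strings that have different compliance functions. This includes the uniform string. The tension of the constructed strings has a jump. In an example, the compliances at the free end differ by an arbitrarily large factor. Uniqueness is proved among $C^2$ strings for which the same ratio has a positive derivative in the direction of the actuator.
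\end{abstract}

\noindent
{\bf Keywords}: Compliance, Transfer functions, Kelvin--Voigt damping, Inverse spectral problems, Weyl function.

\noindent
{\bf AMS subject classification.} 34A55, 34B07, 35R30, 93B30, 93C20.

\section{Introduction}
\label{sec:1}
In feedforward control of flexible structures, the transfer function from the force to the displacement at a point $x$ is often replaced by $G_2/s^2+G_1/s+G_0(x)$. The compliance function $G_0$ describes the deflection under a constant acceleration, and its dependence on the position has to be known to compensate for it, see Kontaras et al.\ \cite{KHZ}. Zwart, Veldman and Sharifi \cite{ZVS} obtain the three terms from the step response of the complete displacement field. They compute them for a string with structural damping in which the density, the tension $T$ and the damping $d$ all depend on the position. In an experiment only a part of the structure is observed. It is therefore natural to ask whether the step response at the actuator, or on a part of this string, determines $G_0$ on the whole string.

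For a known density and no damping the answer is yes, by the uniqueness theorems of Borg, Marchenko and Krein, see, e.g., \cite{KK,Simon}. The same holds when the damping is known to be proportional, $d=\beta T$, because the substitution $s^2/(1+\beta s)$ then removes the damping. A general $d$ leads to a Sturm--Liouville equation whose potential has a pole in $s$ that moves with the position. The direct spectral theory of such equations is developed in \cite{ALL}, whereas inverse results such as \cite{MST} concern fixed poles. Recovering both Kelvin--Voigt coefficients has recently been studied for multidimensional bodies \cite{QFYZ}, where the data form an operator on the boundary. For the string the data form a single function, and the question does not seem to have been considered.

Here it is shown that the answer is negative. Among strings with $T\in L^\infty$ and $d\in H^2$, every string can be changed on an arbitrarily short end piece such that its compliance function changes and its response on the remainder does not. The only possible exceptions are strings for which $d/T$ has one explicit second order expansion at the free end. In particular, proportional damping cannot be confirmed by such measurements. The new tension has a jump. Whether two smooth strings can have the same response is not decided, and neither is the exceptional case. In the positive direction, uniqueness is proved among $C^2$ strings with $(d/T)'>0$. The velocity term of \cite{ZVS} plays a role in both results.

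Section \ref{sec:2} introduces the model and explains the idea of the construction. Non-uniqueness is proved in Section \ref{sec:3} and uniqueness in Section \ref{sec:4}. Section \ref{sec:5} contains two examples: the uniform string, and a heavily damped string for which the compliance at the free end changes by an arbitrarily large factor.

\section{Compliance, transfer function and Weyl function}
\label{sec:2}

The model of \cite[Subsection 5.1]{ZVS} is
\[
\rho\,\omega_{tt}=(T\omega_x+d\,\omega_{xt})_x,\qquad T(0)\omega_x(0,t)=0,\qquad T(L)\omega_x(L,t)=u(t).
\]
Throughout, the length $L$ and a positive density $\rho\in C^2[0,L]$ are fixed. This removes the freedom of changing the spatial variable. A \emph{string} is a pair $(T,d)$ of positive functions, bounded and bounded away from zero, with $d\in H^2(0,L)$ and with $T$ measurable and continuous at $x=L$. Its transfer function $G(x,s)$ and the corresponding stress $\sigma(x,s)$ are defined by
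\begin{equation}
\label{eq:G}
G_x=\frac{\sigma}{T+sd},\quad \sigma_x=s^2\rho\,G,\quad \sigma(0,s)=0,\quad \sigma(L,s)=1+s\frac{d(L)}{T(L)}.
\end{equation}
They are meromorphic in $s$ outside a compact interval of the negative real axis. The step response has Laplace transform $G/s$, so knowing it at $x$ is the same as knowing $G(x,\cdot)$. With $\mu(x)=\int_0^x\rho$ and $m=\mu(L)$, expanding \eqref{eq:G} at $s=0$ gives, as in \cite{ZVS},
\begin{equation}
\label{eq:terms}
G_2=\frac1m,\quad G_1=\frac{d(L)}{mT(L)},\quad G_0'=\frac{\mu}{mT},\quad G_0(0)=-\int_0^L\frac{\mu(m-\mu)}{m^2T}\dd x.
\end{equation}
So different tensions give different compliance functions.

Introduce
\[
y=\int_0^x\sqrt{\rho/d}\in[0,\ell],\qquad f=(\rho d)^{-1/4},\qquad a=T/d,
\]
and let primes now denote derivatives with respect to $y$. Then $\mu=\int_0^yf^{-2}$, and \eqref{eq:G} becomes
\begin{equation}
\label{eq:sigma}
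(f^2\sigma')'=\frac{s^2}{s+a}f^2\sigma .
\end{equation}
With $q=f''/f\in L^2$ and $p=q-a$, the function $f\sigma$ is a multiple of the solution of
\begin{equation}
\label{eq:phi}
\phi''=V\phi,\quad \phi(0)=0,\quad\phi'(0)=1,\qquad V=q+\frac{s^2}{s+a}=s+p+\frac{a^2}{s+a}.
\end{equation}
For real $s>-\operatorname{ess\,inf}a$ and $y>0$, equation \eqref{eq:sigma} shows that
\begin{equation}
\label{eq:pos}
\phi(y,s)\ge\phi(y,0)=f(0)f(y)\int_0^yf^{-2}>0 .
\end{equation}
The \emph{Weyl function} of $V$ at $y$ is $M(y,s)=\phi'(y,s)/\phi(y,s)$. It satisfies
\begin{equation}
\label{eq:GM}
\frac{s^2G}{\sigma}=f^2M-ff',\qquad M'=V-M^2,\qquad (\phi^2\partial_sM)'=\phi^2\partial_sV .
\end{equation}
Since $\partial_sV=0$ at $s=0$, the last identity gives
\begin{equation}
\label{eq:vel}
\partial_sM(y,0)=0 .
\end{equation}
This says that $G/\sigma$ has no velocity term, compare \cite[Theorem 2]{ZVS}.

The idea of the construction is as follows. By the Riccati equation in \eqref{eq:GM}, an element of length $\mathrm dy$ adds to $M$ a pole at $-a(y)$ with residue $a(y)^2\mathrm dy$. For a short string, the singularities of $M$ in a large disc are described by a positive measure. The string can be taken apart from its right end by removing this measure in small portions, and each portion prescribes the value of $a$ at that position. The order in which the portions are removed is free. Identity \eqref{eq:vel} guarantees that the measure is used up exactly at the free end.

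Removing a part of a pole is a classical step in the synthesis of ladder networks \cite{Gui}. The splitting of the spectrum into a bounded and an unbounded part is known for general systems with this type of damping \cite{JTW}.

\section{Strings with the same response}
\label{sec:3}

\begin{theorem}
\label{thm:1}
Let $(T,d)$ be a string. Assume that there is no constant $\beta$ such that, after a change on a null set,
\begin{equation}
\label{eq:exc}
\frac{d(x)}{T(x)}=\beta-\frac{\rho(0)}{6\,d(0)}\,x^2+o(x^2),\qquad x\downarrow0 .
\end{equation}
Then for every $x_0\in(0,L)$ there are infinitely many strings $(\tilde T,\tilde d)$ with pairwise different compliance functions such that
\[
\tilde T(x)=T(x),\qquad \tilde d(x)=d(x),\qquad \tilde G(x,\cdot)=G(x,\cdot)\qquad\text{for }x\in[x_0,L].
\]
If $T$ has bounded variation, then so have the functions $\tilde T$.
\end{theorem}

The proof needs some notation and three lemmas. Measures in the variable $b$ are finite and positive, $\|\nu\|$ is the total mass of $\nu$, and
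\[
R_\nu(s)=\int\frac{\mathrm d\nu(b)}{s+b}.
\]
For functions, $\|\cdot\|$ is the $L^2$ norm. Potentials may contain terms $R_\nu(s)\delta_{y_1}$, which means that $\phi'$ jumps by $R_\nu(s)\phi(y_1)$ at $y_1$. The Weyl function is then $\phi'(y+)/\phi(y)$. For a real function $p$, the Weyl function of $s+p$ is denoted by $M_p(y,s)$.

A piece $[0,h]$ is rescaled to $[0,1]$ by $y\mapsto y/h$. The equations keep their form when $s,b,a,p,q$ are multiplied by $h^2$, Weyl functions by $h$, and masses of measures by $h^3$. The norms of $p$ and $q$ are then multiplied by $h^{3/2}$.

Let $a_-$ and $a_+$ be the essential infimum and supremum of $a$. A pair $(q,a)$ on $[0,1]$ is called \emph{small} if
\[
\|q\|\le\varepsilon,\qquad 0<a_+^2\le\varepsilon a_- .
\]
Then $a_+\le\varepsilon$ and $\|p\|\le2\varepsilon$. Every sufficiently short end piece of a string is small after rescaling. In the three lemmas all constants are absolute and independent of $\varepsilon$, and $\varepsilon>0$ is a sufficiently small absolute constant. In particular, for $\|p\|\le4\varepsilon$ and $|s|\le3$ the Dirichlet problem for the potential $s+p$ is uniformly solvable, and $M_p(y,\cdot)$ is analytic for $0<y\le1$.

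Let $\mathbb D=\{|s|<2\}$ and $\Gamma=\{|s|=1\}$. Suppose that $F$ is analytic in $\mathbb D$ outside a compact segment of $(-1,1)$, that $F(\bar s)=\overline{F(s)}$, and that $\Im F\le C\Im s$ for $\Im s>0$. Then there is a unique measure $\nu$ on $(-1,1)$ for which $F-R_\nu$ is analytic in $\mathbb D$, and
\begin{equation}
\label{eq:cauchy}
R_\nu(s)=\frac1{2\pi i}\oint_\Gamma\frac{F(t)}{s-t}\dd t,\qquad |s|>1 .
\end{equation}
Indeed, the integral extends analytically to the complement of the segment, and differs from $F$ by a function that is analytic in $\mathbb D$ and real on $(-2,2)$. By the maximum principle its imaginary part is non-positive in the upper half plane, so Herglotz's theorem applies. The measure $\nu$ is called the \emph{slow measure} of $F$. Its support consists of the points $b$ for which $F$ is singular at $-b$.

\begin{lemma}
\label{La:1}
If $(q,a)$ is small, then $M(1,\cdot)$ has a slow measure $\nu$. It satisfies $\|\nu\|\le Ca_+^2$ and $\supp\nu\subseteq[a_--Ca_+^2,\,a_++Ca_+^2]$.
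\end{lemma}
{\bf Proof}
Let $s\in\mathbb D\setminus[-a_+,-a_-]$ and $e=a\phi/(s+a)$. Since $\phi''-(s+p)\phi=ae$ and $\phi(0)=0$,
\[
\|\phi\|\le C|\phi(1)|+Ca_+\|e\| .
\]
If $-s$ has distance at least $2Ca_+^2$ to $[a_-,a_+]$, then the last term is at most $\|\phi\|/2$, and so $\phi(1)\ne0$. If $\Im s>0$, then
\[
\Im\big(\phi'(1)\overline{\phi(1)}\big)=\Im s\,\big(\|\phi\|^2-\|e\|^2\big)\le\Im s\,\big(C|\phi(1)|^2-\tfrac12\|e\|^2\big).
\]
Hence $\phi(1)\neq0$ and $\Im M(1,s)\le C\Im s$. Finally, $M(1,s)-M_p(1,s)=O(a_+^2)$ on $\Gamma$, so \eqref{eq:cauchy} gives the bound on $\|\nu\|$.
\hfill$\Box$
\medskip

The next lemma shows that the slow measure can be concentrated at the right end, and can then be moved inwards.

\begin{lemma}
\label{La:2}
Let $V$, $\nu$, $\tau$ and $\eta$ be as in one of the following cases.
\begin{itemize}
\item[(a)] $V$ is the potential \eqref{eq:phi} of a small pair, $\nu$ is as in Lemma \ref{La:1}, $\tau=0$ and $\eta=a_+^2$.
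\item[(b)] $V=s+p+R_\nu\delta_1$ with $\|p\|\le3\varepsilon$, $0<\|\nu\|\le\varepsilon$ and $\supp\nu\subseteq[-\frac14,\frac14]$. Furthermore, $0<\tau\le\varepsilon$ and $\eta=\tau\|\nu\|$.
\end{itemize}
Then there are a real function $g$ with $\|g\|\le C\eta$ and a measure $\hat\nu$ such that
\[
\tilde V=s+p+g+R_{\hat\nu}\,\delta_{1-\tau}
\]
has the same Weyl function at $y=1$ as $V$. In case (a), $\hat\nu=\nu$. In case (b), every point of $\supp\hat\nu$ lies within distance $2\tau\|\nu\|$ of $\supp\nu$, and
\begin{equation}
\label{eq:Rdiff}
|R_{\hat\nu}(s)-R_\nu(s)|\le C\eta/|s|,\qquad |s|\ge2 .
\end{equation}
\end{lemma}
{\bf Proof}
Write $M=M(1,\cdot)$ and $y_1=1-\tau$.

\smallskip\noindent
{\bf Step 1: the measure $\hat\nu$ for a given $g$.} Let $\|g\|\le\varepsilon$, and let $\psi$ solve $\psi''=(s+p+g)\psi$ with $\psi(1)=1$ and $\psi'(1)=M$. Define $\hat\nu$ as the slow measure of $F=\psi'(y_1)/\psi(y_1)$. In case (a), $F=M$ and $\hat\nu=\nu$.

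In case (b) its existence has to be shown. Write $\psi=\psi_0+R_\nu\psi_1$, where $\psi_0$ and $\psi_1$ are the solutions with Cauchy data $(1,M_p(1,s))$ and $(0,1)$ at $y=1$. Their Wronskian is one, and so
\begin{equation}
\label{eq:F}
F=\frac{\psi_0'(y_1)}{\psi_0(y_1)}+\frac1{\psi_0(y_1)^2}\cdot\frac{R_\nu}{1-\tau\vartheta R_\nu},\qquad \vartheta=-\frac{\psi_1(y_1)}{\tau\psi_0(y_1)} .
\end{equation}
For $|s|\le3$, both $\psi_0(y_1)$ and $\vartheta$ are analytic, real for real $s$, and equal to $1+O(\tau)$. For $s\in\mathbb D$ with $\Im s>0$, the Cauchy--Schwarz inequality gives
\[
\Im\frac1{R_\nu}\ge\frac{\Im s}{\|\nu\|}>C\tau\Im s\ge|\Im(\tau\vartheta)| .
\]
So $R_\nu/(1-\tau\vartheta R_\nu)$ is analytic with negative imaginary part there. It is also analytic where $-s$ has distance at least $2\tau\|\nu\|$ to $\supp\nu$, because $|\vartheta|<2$. Hence it has a slow measure, and $\hat\nu$ is this measure multiplied by the positive function $\psi_0(y_1,-b)^{-2}$. On $\Gamma$ the second term of $F$ in \eqref{eq:F} equals $R_\nu+O(\eta)$, so \eqref{eq:cauchy} gives \eqref{eq:Rdiff}. It also shows that $R_{\hat\nu}(s)$ depends continuously on $g$ for $|s|\ge2$.

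\smallskip\noindent
{\bf Step 2: the choice of $g$.} Let $s=-k^2$ with $|s|\ge1$. As measures in $y$, both $V-s$ and $\tilde V-s$ have total variation $O(\varepsilon)$. Iterating the Volterra equations for the solutions $\phi$ and $\tilde\phi$ gives
\begin{equation}
\label{eq:asym}
\phi,\ \tilde\phi=\frac{\sin ky}{k}+O\Big(\frac{\varepsilon e^{|\Im k|y}}{|k|^2}\Big),\qquad \phi',\ \tilde\phi'=O\big(e^{|\Im k|y}\big).
\end{equation}
The aim is to make the following function vanish:
\begin{equation}
\label{eq:N}
N(s)=\phi(1)\tilde\phi'(1+)-\phi'(1+)\tilde\phi(1)=\int_{[0,1]}\phi\,\tilde\phi\,(\tilde V-V).
\end{equation}
Take $g=\sum_{n\ge1}g_n\cos n\pi y$ and $k_n=n\pi/2$. At $k=k_n$, the function $k_n^2\phi\tilde\phi$ equals $\sin^2k_ny+O(\varepsilon/n)$ and has Lipschitz constant $O(n)$. So the term $g$ in $\tilde V-V$ contributes $-g_n/4+O(\varepsilon\|g\|/n)$ to $k_n^2N(-k_n^2)$. The other terms contribute $O(\eta/n^2)$ in case (a). In case (b) they contribute at most $C|R_{\hat\nu}-R_\nu|+Cn\tau|R_\nu|=O(\eta/n)$. Thus
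\[
g_n^*:=g_n+4k_n^2N(-k_n^2)\quad\text{satisfies}\quad |g_n^*|\le \frac{C_1}{n}\big(\varepsilon\|g\|+\eta\big).
\]
The real functions $g$ with $|g_n|\le2C_1\eta/n$ for all $n$ form a compact convex subset of $L^2$. Since $\eta\le\varepsilon^2$, they satisfy $\|g\|\le2C_1\eta\le\varepsilon$, and $g\mapsto g^*$ maps this set continuously into itself. By Schauder's theorem there is a fixed point. For this $g$, $N(-k_n^2)=0$ for all $n\ge1$.

\smallskip\noindent
{\bf Step 3: $N$ is zero.} The entire function $S(s)=\sin(2k)/(2k)$ has simple zeros at the points $-k_n^2$ and no other zeros. So $N/S$ is analytic for $|s|\ge1$. By \eqref{eq:asym} and \eqref{eq:N} it is $O(1/|k|)$ on the circles $|k|=(2n+1)\pi/4$. Hence its Laurent series contains only negative powers of $s$.

The Wronskian of $\psi$ and $\tilde\phi$ is constant to the right of $y_1$. On $\Gamma$ this gives $N=\Phi E$, with
\[
\Phi=\phi(1)\psi(y_1)\tilde\phi(y_1),\qquad E=M_{p+g}(y_1,s)+R_{\hat\nu}-F .
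\]
By the definition of $\hat\nu$, the function $E$ is analytic in $\mathbb D$. It is therefore orthogonal to $N/S$ in $L^2(\Gamma)$, i.e.,
\[
\int_\Gamma\frac{\Phi}{S}\,|E|^2\,|\mathrm ds|=0 .
\]
On $\Gamma$ there holds $\Phi/S=\tan(k)/k+O(\varepsilon)$ and $|\tan(k)/k-1|\le\tan1-1<0.6$. So $\Re(\Phi/S)>0$, which implies that $E=0$ and $N=0$.
\hfill$\Box$
\medskip

The slow measure is now distributed over the interval. It is removed from its upper end for $y>y_*$, and from its lower end for $y<y_*$.

\begin{lemma}
\label{La:3}
Let $(q,a)$ be small and let $y_*\in[0,1)$. There is a pair $(\tilde q,\tilde a)$ with the same Weyl function at $y=1$ such that
\[
\|\tilde q-q\|\le Ca_+,\qquad a_--Ca_+^2\le\tilde a\le a_++Ca_+^2,
\]
$\tilde a(y)+8a_+^2y$ is non-decreasing on $(y_*,1)$, and $\tilde a(y)-8a_+^2y$ is non-increasing on $(0,y_*)$.

Furthermore, let $\nu$ be as in Lemma \ref{La:1} and suppose that $\min\supp\nu<b_1<b_2<\max\supp\nu$. Then there is a $y^\circ<1$ such that for every $y_*\in(y^\circ,1)$
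\begin{equation}
\label{eq:jump}
\tilde a\le b_1\ \text{ on }(y^\circ,y_*),\qquad \tilde a\ge b_2\ \text{ on }(y_*,1).
\end{equation}
\end{lemma}
{\bf Proof}
Let $0<\tau\le\varepsilon$, $y_j=(1-\tau)^j$ and $\Delta_j=y_j-y_{j+1}$. Functions $p_j$ and measures $\nu_j,\lambda_j$ will be constructed such that
\[
V_j=s+p_j+R_{\nu_j}\delta_{y_j}+\sum_{i=1}^jR_{\lambda_i}\delta_{y_i}
\]
has Weyl function $M(1,\cdot)$ at $y=1$, and
\begin{equation}
\label{eq:bal}
\int b^{-2}\dd\nu_j=\partial_sM_{p_j}(y_j,0).
\end{equation}
Moreover, $\|p_j-p_0\|\le Ca_+^2(1-y_j)$, and $\supp\nu_j$ lies within distance $8a_+^2(1-y_j)$ of $\supp\nu$. For $j=0$, take $\nu_0=\nu$ and $p_0=p+g$ from Lemma \ref{La:2}(a). Then \eqref{eq:bal} is \eqref{eq:vel}.

Suppose that stage $j$ has been reached. Then $\|p_j\|\le3\varepsilon$ and $\supp\nu_j\subseteq[a_-/2,2a_+]$. By the last identity in \eqref{eq:GM}, the right hand side of \eqref{eq:bal} equals $\frac13y_j(1+O(\|p_j\|))$. Hence
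\begin{equation}
\label{eq:mass}
0<\|\nu_j\|\le4a_+^2y_j .
\end{equation}
Apply Lemma \ref{La:2}(b), after rescaling, to $s+p_j+R_{\nu_j}\delta_{y_j}$ on $[0,y_j]$. This replaces it by $s+p_{j+1}+R_{\hat\nu_j}\delta_{y_{j+1}}$ with the same Weyl function at $y_j$. Here $p_{j+1}=p_j$ on $(y_j,1)$ and $\|p_{j+1}-p_j\|\le Ca_+^2\Delta_j$. The support of $\hat\nu_j$ lies within distance $2\Delta_j\|\nu_j\|\le8a_+^2\Delta_j$ of $\supp\nu_j$.

By \eqref{eq:bal}, this Weyl function at $y_j$ has derivative zero at $s=0$, and its value there is $O(1/y_j)$. Let $\phi$ be the solution for the new potential at $s=0$. Integrating the last identity in \eqref{eq:GM} over $(y_{j+1},y_j)$ gives
\begin{gather*}
\int b^{-2}\dd\hat\nu_j=\partial_sM_{p_{j+1}}(y_{j+1},0)+\Delta_j^*,\\
\Delta_j^*=\int_{y_{j+1}}^{y_j}\frac{\phi(y)^2}{\phi(y_{j+1})^2}\dd y=\Delta_j(1+O(\tau)).
\end{gather*}
Both terms on the right of the first line are positive. So $\hat\nu_j$ can be split as $\nu_{j+1}+\lambda_{j+1}$ with $\int b^{-2}\dd\lambda_{j+1}=\Delta_j^*$, and then \eqref{eq:bal} holds for $j+1$. The splitting is made at one point of the $b$-axis, where an atom is divided if necessary. The upper part is taken as $\lambda_{j+1}$ if $y_{j+1}>y_*$, and the lower part otherwise. This completes the induction.

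Stop at the first $J$ with $y_J\le\tau$. Let $\tau\to0$ along a sequence for which $p_J$ converges weakly in $L^2$ to some $\tilde p$, and
\[
\Lambda_\tau=\sum_{i=1}^J\delta_{y_i}\otimes b^{-2}\lambda_i
\]
converges weakly to a measure $\Lambda$ on $[0,1]\times[a_-/2,2a_+]$. Since $\Delta_j^*=\Delta_j(1+O(\tau))$, the first marginal of $\Lambda$ is the Lebesgue measure. If $(y,b)$ and $(\bar y,\bar b)$ lie in $\supp\Lambda_\tau$ and $y<\bar y$, then by construction
\[
b\le\bar b+8a_+^2(\bar y-y)\ \text{ if }\bar y>y_*,\qquad b\ge\bar b-8a_+^2(\bar y-y)\ \text{ if }\bar y<y_* .
\]
Every point of $\supp\Lambda$ is a limit of points of $\supp\Lambda_\tau$, so these inequalities also hold on $\supp\Lambda$. Hence, for all but countably many $y$, this support contains exactly one point $(y,\tilde a(y))$. The function $\tilde a$ has the stated bounds and monotonicity.

By \eqref{eq:mass}, $\|\nu_J\|\to0$. For fixed $s>0$, the measures $V_J$ therefore converge weakly, with bounded total variation, to $s+\tilde p+\tilde a^2/(s+\tilde a)$. The corresponding solutions $\phi_J$ are uniformly Lipschitz, so the limit can be taken in
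\[
\phi_J(y)=y+\int_{[0,y]}(y-t)\phi_J(t)V_J(\mathrm dt),\qquad 1+\int_{[0,1]}\phi_JV_J=M(1,s)\phi_J(1).
\]
Thus the pair $(\tilde q,\tilde a)$ with $\tilde q=\tilde p+\tilde a$ has Weyl function $M(1,\cdot)$, and $\|\tilde q-q\|\le Ca_+$.

For the last assertion, sum \eqref{eq:Rdiff} and the bounds $\|\lambda_{i+1}\|\le C\Delta_i$. This gives $|R_{\hat\nu_j}(s)-R_\nu(s)|\le C(1-y_{j+1})$ for $y_j\ge\frac12$ and $|s|\ge8$. Hence $\hat\nu_j\to\nu$ weakly as $y_{j+1}\to1$, uniformly in $\tau$ and $y_*$. So there are $c>0$ and $y^\circ<1$ such that, for $y_{j+1}>y^\circ$, the measure $\hat\nu_j$ has mass at least $c$ in both $(-\infty,b_1)$ and $(b_2,\infty)$. For small $\tau$ there holds $\|\lambda_{j+1}\|<c$, and \eqref{eq:jump} follows.
\hfill$\Box$
\medskip

\noindent
{\bf Proof of Theorem \ref{thm:1}}
For all small $y$ the piece $[0,y]$ is small after rescaling. In the original units, Lemma \ref{La:1} gives $M(y,s)=H(y,s)+R_{\nu_y}(s)$, where $H$ is analytic for $|s|<2/y^2$ and the supports of the $\nu_y$ lie in a fixed compact subset of $(0,\infty)$. The norm of the rescaled $p_0$ tends to zero with $y$, so \eqref{eq:bal} with $j=0$ gives
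\begin{equation}
\label{eq:third}
\int b^{-2}\dd\nu_y=\tfrac13y\,(1+o(1)),\qquad y\downarrow0.
\end{equation}

Suppose that $\nu_y$ is a point mass for all small $y$, with mass $r(y)>0$ at $b(y)$. The functions $r$ and $rb$ are contour integrals of $M$ and $-sM$ over a fixed circle, and so they are locally absolutely continuous. Taking Cauchy integrals of $M'=V-M^2$ over this circle gives, for almost every $y$,
\[
\frac{r'}{s+b}-\frac{rb'}{(s+b)^2}=\frac{a^2}{s+a}-\frac{r^2}{(s+b)^2}-\frac{2rH(y,-b)}{s+b}.
\]
Comparing poles shows that $a=b$ and $b'=r$ almost everywhere. By \eqref{eq:third}, $(1/b)'=-\frac13y(1+o(1))$, and so $1/b=\beta-y^2/6+o(y^2)$ for some $\beta$. This is \eqref{eq:exc}, which was excluded.

So there are arbitrarily small $h$ for which $\supp\nu_h$ contains at least two points. Choose one that corresponds to a point $x_1\le x_0$ and satisfies $h|f'(h)|\le\varepsilon f(h)$. Apply Lemma \ref{La:3} to $[0,h]$, scale back, and put $(\tilde q,\tilde a)=(q,a)$ on $[h,\ell]$.

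This pair comes from a string. Let $\tilde f$ solve $\tilde f''=\tilde q\tilde f$ with $\tilde f=f$ on $[h,\ell]$. The rescaled $\tilde q$ has norm $O(\varepsilon)$. So $\frac12\le\tilde f/f(h)\le2$ on $[0,h]$, and $\tilde f'$ is bounded independently of $y_*$. By \eqref{eq:pos},
\[
\Big(\int_0^hf^{-2}\Big)^{-1}=f(h)^2M(h,0)-f(h)f'(h)=\Big(\int_0^h\tilde f^{-2}\Big)^{-1}.
\]
Hence $\mu(x)=\int_0^y\tilde f^{-2}$ defines a $C^2$ change of variables $x=\tilde x(y)$ which agrees with the original one on $[h,\ell]$. Put $\tilde d=1/(\rho\tilde f^4)$ and $\tilde T=\tilde a\tilde d$. This is a string with normal form $(\tilde q,\tilde a)$. It equals $(T,d)$ on $[x_1,L]$, and $\tilde T$ has bounded variation on $[0,x_1]$. Because the Weyl functions at $h$ agree, $\tilde\phi$ is a multiple of $\phi$ on $[h,\ell]$. The boundary condition in \eqref{eq:G} now gives $\tilde\sigma=\sigma$ and $\tilde G=G$ on $[x_1,L]$.

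It remains to distinguish these strings. The functions $\tilde d$ are Lipschitz uniformly in $y_*$, and they agree at $x_1$. By \eqref{eq:jump} there are a fixed interval $(x_2,x_1)$ and a fixed level $T_*$ such that, for all $y_*$ close to $1$,
\[
\tilde T<T_*\ \text{ on }(x_2,x_*),\qquad \tilde T>T_*\ \text{ on }(x_*,x_1),\qquad x_*=\tilde x(hy_*).
\]
Now $x_*<x_1$, and $x_*\to x_1$ as $y_*\to1$. So infinitely many different tensions occur, and by \eqref{eq:terms} they have different compliance functions.
\hfill$\Box$
\medskip

Since $\tilde\sigma=\sigma$ near $x=L$, the theorem also holds when the input is the total stress $T\omega_x+d\,\omega_{xt}$ at $x=L$.

\section{Strings with a monotone retardation time}
\label{sec:4}

The freedom in Section \ref{sec:3} lies in the order of the values of the retardation time $d/T$. In this section it is shown that prior knowledge of this order can restore uniqueness.

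\begin{theorem}
\label{thm:2}
Let $(T,d)$ and $(\tilde T,\tilde d)$ be strings with $G(L,\cdot)=\tilde G(L,\cdot)$. Then the two strings, and thus their compliance functions, are equal in each of the following cases.
\begin{itemize}
\item[(i)] $d/T$ is constant and $\tilde d/\tilde T$ is monotone.
\item[(ii)] $T,d,\tilde T,\tilde d\in C^2[0,L]$, and both $d/T$ and $\tilde d/\tilde T$ have a positive derivative on $[0,L]$.
\end{itemize}
\end{theorem}

The two strings are compared as functions of the distance $z$ to the actuator, that is, $z=\ell-y$ and $z=\tilde\ell-y$, respectively. Their Weyl functions at $z=0$ are denoted by $M$ and $\tilde M$. Constants may now depend on the two strings. The following lemma extends the local Borg--Marchenko theorem of Simon \cite{Simon}, from which the use of Laplace transforms is taken.

\begin{lemma}
\label{La:4}
There holds $M(k^2)=k+o(1)$ as $k\to+\infty$. If $M=\tilde M$, then there is a constant $C$ such that
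\[
\int_0^h|q-\tilde q|\dd z\le C\int_0^h|a-\tilde a|\dd z\qquad\text{for }0<h\le\tfrac12\min(\ell,\tilde\ell).
\]
\end{lemma}
{\bf Proof}
Let $s=k^2$, $U=V-k^2$ and $\chi(z)=2ke^{-k(\ell-z)}\phi(\ell-z,k^2)$. Then
\begin{align*}
\chi(z)&=1-e^{-2k(\ell-z)}+\int_z^\ell\frac{1-e^{-2k(t-z)}}{2k}\,U(t)\chi(t)\dd t,\\
\chi_z(z)&=-2ke^{-2k(\ell-z)}-\int_z^\ell e^{-2k(t-z)}U(t)\chi(t)\dd t .
\end{align*}
Since $M=k-\chi_z(0)/\chi(0)$, the first assertion follows by dominated convergence.

Let $\mathcal W$ be the Banach algebra of Laplace transforms, in the variable $k$, of signed measures $\lambda$ on $[0,\infty)$ with finite norm $\int e^{-k_0t}\dd|\lambda|(t)$, where $k_0\ge1$. Integrals of $\mathcal W$-valued functions are understood as integrals of measures. The function $a^2/(k^2+a)$ is the transform of $a^{3/2}\sin(\sqrt a\,t)$. So $\|U(z)\|_{\mathcal W}\le|q(z)|+C$, and
\[
\|\tilde U-U-(\tilde q-q)\|_{\mathcal W}\le C|\tilde a-a|,
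\]
with $C$ independent of $k_0$. The kernel in the equation for $\chi$ has norm at most $1/(2k_0)$. Hence $k_0$ can be fixed such that $\chi(z),\tilde\chi(z)\in\mathcal W$, and such that both lie within distance $1/5$ of $1$ for $z\le\frac12\min(\ell,\tilde\ell)$. Then $\|\chi\tilde\chi-1\|_{\mathcal W}\le\frac12$.

If $M=\tilde M$, then the Wronskian of the two solutions vanishes at $z=0$, and so
\[
\int_0^h(\tilde U-U)\chi\tilde\chi\,e^{-2kz}\dd z=e^{-2kh}(\chi\tilde\chi_z-\chi_z\tilde\chi)(h)\in ke^{-2kh}\mathcal W .
\]
The measure corresponding to the left hand side therefore vanishes on $[0,2h)$. The term $\int_0^h(\tilde q-q)e^{-2kz}\dd z$ corresponds to a measure carried by $[0,2h)$, with norm $I=\int_0^h|\tilde q-q|e^{-2k_0z}\dd z$. The remaining terms have norm at most $I/2+C\int_0^h|\tilde a-a|\dd z$. Thus $I\le2C\int_0^h|\tilde a-a|\dd z$.
\hfill$\Box$
\medskip

\noindent
{\bf Proof of Theorem \ref{thm:2}}
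By \eqref{eq:terms}, the mass and velocity terms determine the value $a_0=G_2/G_1$ of $a$ at $z=0$. By \eqref{eq:G} and \eqref{eq:GM}, the function
\[
K(s)=\frac{s^2G(L,s)}{1+s/a_0}=(f^2M-ff')\big|_{z=0}
\]
is then the same for both strings. Lemma \ref{La:4} shows that $f$, $f'$ and $M$ agree at $z=0$.

It suffices to prove that $a=\tilde a$ and $f=\tilde f$ near $z=0$. Indeed, let $[0,z_0]$ be the largest interval on which this holds. If $z_0<\min(\ell,\tilde\ell)$, then $a$, $f$, $f'$ and the Weyl functions agree at $z_0$, and the local argument extends the interval. So, for instance, $z_0=\ell\le\tilde\ell$. Then $\tilde\phi$ vanishes at $z=\ell$ for $s>0$, and \eqref{eq:pos} gives $\tilde\ell=\ell$. Finally, $\rho$, $f$ and $a$ determine $x(y)$, $d$ and $T$.

\smallskip\noindent
{\bf Case (i).} Take a non-real $s$ close to zero with $|s+a_0|=a_0$. Then $V$ is real, and so is $M(s)=\tilde M(s)$. Hence
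\[
0=\int_0^{\tilde\ell}\Im\tilde V\,|\tilde\phi|^2\dd y=2\Re s\,\Im s\int_0^{\tilde\ell}\frac{\tilde a-a_0}{|s+\tilde a|^2}\,|\tilde\phi|^2\dd y .
\]
By monotonicity $\tilde a-a_0$ has one sign, and so $\tilde a=a_0=a$. Lemma \ref{La:4} gives $q=\tilde q$, and thus $f=\tilde f$, near $z=0$.

\smallskip\noindent
{\bf Case (ii).} First the boundary values on the negative real axis are determined. Put $Q=(a^2/a')\log(s+a)$ and use the quasi-derivative $\phi'-Q\phi$, as in \cite{SS}. The pair $(\phi,\phi'-Q\phi)$ starts at $(0,1)$ and solves a linear system with coefficients $1$, $\pm Q$ and $V-Q'-Q^2$. These contain at most squares of logarithms. As elements of $L^1(0,\ell)$ they depend continuously on $s$ for $\Im s\ge0$. So $\phi$ and $\phi'-Q\phi$ are jointly continuous in $(y,s)$ up to the real axis. By \eqref{eq:pos}, $\phi(\ell,-a_0)>0$. Therefore $M$ and $K$ have boundary values at $s=-b+i0$ for $b>a_0$ close to $a_0$, and these are $O(|\log(b-a_0)|)$.

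The function $a$ increases with $z$. Let $z(c)$ be its inverse on $[a_0,a_0+r]$, with $r>0$ small, and put
\[
\gamma=\frac{\mathrm dz}{\mathrm dc},\qquad F(c)=f(z(c)),\qquad n(c)=\int_{a_0}^c\gamma F^{-2},
\]
and similarly for the second string. Let $E$ be the maximum of $|\gamma-\tilde\gamma|+|F-\tilde F|$ on $[a_0,a_0+r]$.

Fix $b\in(a_0,a_0+r)$. Let $v(c)$ be the value of $\phi/f$ at $z(c)$ and $s=-b+i0$, normalized to $v(a_0)=1$. Integrating \eqref{eq:sigma} twice gives, for $a_0\le c\le b$,
\[
v(c)=1-Kn(c)-b^2\int_{a_0}^c\frac{n(c)-n(e)}{b-e}\,F(e)^2\gamma(e)v(e)\dd e .
\]
Because $c\le b$, the kernel is bounded, and it differs by at most $CE$ from the kernel of the second string. Moreover, $|K|(b-a_0)\le Cr|\log r|$. Hence
\begin{equation}
\label{eq:v}
|v-1|+|\tilde v-1|\le Cr|\log r|,\qquad |v-\tilde v|\le CEr|\log r| .
\end{equation}
In the identity $\Im M=\int\Im V\,|\phi/\phi(\ell)|^2\dd y$, the imaginary part of $a^2/(s+a)$ is a Poisson kernel. Letting $s\to-b+i0$ gives the spectral density, cf.\ \cite{ALL},
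\[
\Im M(-b+i0)=-\pi b^2\gamma(b)\,\frac{F(b)^2}{F(a_0)^2}\,|v(b)|^2 .
\]
It is the same for both strings. With \eqref{eq:v} this gives
\[
E\le C\max|F-\tilde F|+CEr|\log r| .
\]
Let $h$ be the smaller of $z(a_0+r)$ and $\tilde z(a_0+r)$. Since $|z(c)-\tilde z(c)|\le rE$, there holds $|a-\tilde a|\le CrE$ on $[0,h]$. By Lemma \ref{La:4}, $\int_0^h|q-\tilde q|\le CrE$. The functions $f$ and $\tilde f$ have the same Cauchy data at $z=0$, so $|f-\tilde f|\le CrE$ on $[0,h]$, and therefore $|F-\tilde F|\le CrE$. Altogether $E\le CEr|\log r|$ with $C$ independent of $r$. So $E=0$ for small $r$, which means that $a=\tilde a$ and $f=\tilde f$ near $z=0$.
\hfill$\Box$
\medskip

A string as in case (ii) does not satisfy \eqref{eq:exc}. By Theorem \ref{thm:1}, it is therefore not enough to impose the assumptions of case (ii) on only one of the two strings.

\section{Examples}
\label{sec:5}

\subsection{Uniform string}
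Let $\rho$, $T$ and $d$ be constant. By \cite[Subsection 5.1]{ZVS},
\[
G(x,s)=\frac{\cosh(\tilde sx)}{T\tilde s\sinh(\tilde sL)},\qquad \tilde s=s\sqrt{\frac{\rho}{T+ds}},\qquad G_0(x)=\frac{3x^2-L^2}{6TL}.
\]
Here $q=0$ and $a$ is constant, but the slow measure of a short piece $[0,h]$ is not a point mass. For every $n\ge1$ it has an atom at the smaller root of
\[
b^2-(n\pi/h)^2(b-a)=0 .
\]
By Theorem \ref{thm:1}, infinitely many strings have exactly this transfer function on $[x_0,L]$ and another compliance function. Their tensions have bounded variation. By Theorem \ref{thm:2}(i), none of them has proportional damping, or even a monotone retardation time.

\subsection{Heavily damped string}
When the damping is large, the piece that is changed need not be short. Take $L=2$, $\rho=1$, a constant $d$, and
\[
T(x)=\kappa+(1-x)^2,\qquad 0<\kappa<1 .
\]
After rescaling, the piece $0\le x\le1$ has $y=x$, $q=0$ and $a=\theta T$ with $\theta=d^{-2}$. For fixed $\kappa$ it is small when $d$ is large. Lemma \ref{La:3} with $y_*=0$, and the reconstruction in the proof of Theorem \ref{thm:1}, give a string $(\tilde T,\tilde d)$ with $\tilde G=G$ on $[1,2]$.

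Write $\tilde a=\theta A_\theta$ and let $d\to\infty$. For $s=\theta t$ with fixed $t\ge0$, both solutions equal $y+O(\theta)$. Since the integral in \eqref{eq:N} vanishes,
\[
\frac1\theta\int_0^1y^2\tilde q\dd y+t^2\int_0^1\Big(\frac1{t+A_\theta}-\frac1{t+T}\Big)y^2\dd y=O(\theta).
\]
Taking $t=0$ shows that the first term tends to zero. So the second integral tends to zero for every $t>0$. By Lemma \ref{La:3} and Helly's theorem, every sequence of $A_\theta$ has a subsequence that converges almost everywhere to a non-decreasing function. Its distribution with respect to $y^2\mathrm dy$ has the same Stieltjes transform as that of $T$. The limit is thus the increasing rearrangement of $T$ for this measure,
\[
T^*(y)=T\big((1-y^3)^{1/3}\big)\le\kappa+y^6 .
\]
Furthermore, $\tilde q\to0$. So $\tilde d/d\to1$ uniformly, $\tilde x(y)\to y$ in $C^1$, and $\tilde T=A_\theta\,\tilde d/d$ converges boundedly in measure to $T^*$ on $[0,1]$. Now \eqref{eq:terms} gives
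\begin{gather*}
|G_0(0)|=\frac14\int_0^2\frac{x(2-x)}{\kappa+(1-x)^2}\dd x\le\frac\pi4\,\kappa^{-1/2},\\
\liminf_{d\to\infty}|\tilde G_0(0)|\ge\frac14\int_0^1\frac{x}{\kappa+x^6}\dd x\ge\frac1{16}\,\kappa^{-2/3}.
\end{gather*}
Taking first $\kappa$ small and then $d$ large makes $\tilde G_0(0)/G_0(0)$ as large as desired, although the two strings move identically on $[1,2]$ for every input.

\end{document}
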